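\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\Poi}{\operatorname{Poi}}

\begin{document}
\title{Approximate Rank and the Control Traffic of Anycast-based CDNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an anycast-based Content Distribution Network (CDN), a node cannot choose where its traffic lands. Optimal load management asks it to learn the average congestion price of the proxies that its requests reach. Sinha et al.\ deliver these averages in control packets that are themselves routed by anycast, and ask how many packets are needed under loss and delay. We answer this question for networks that split into well-mixed, reciprocally connected regions of at least $\epsilon^{-2}$ nodes, where $\epsilon$ is the permitted root-mean-square error. With logarithmic headers and polynomial time, the number of packets per node is the approximate rank of the cross-correlation matrix of the hardest region, up to polylogarithmic factors and a constant factor in $\epsilon$. We first give an algorithm that attains this bound under independent losses and delays. We then prove the converse for each such network separately, against arbitrary interactive and nonlinear coding. It rests on a general theorem: for nodes that routing treats alike, and for bounded losses added over those nodes, $R$ anycast packets \emph{per node} achieve little more than \emph{one} broadcast of about $R$ headers. Finally, the same theorem shows that exact ranking by uniform push gossip among $N$ nodes, with logarithmic messages, takes $\Omega(N/\log N)$ rounds.
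\end{abstract}

\section{Introduction}

Anycast CDNs such as FastRoute \cite{fastroute} give many proxies one IP-address. A DNS-server decides how much traffic to admit, and Internet routing decides which proxy serves it. A node that reacts only to its own proxy may therefore overload another one.

Sinha, Mani, Liu, Flavel and Maltz \cite{sinha} remove this defect by a dual decomposition. Every proxy keeps a price, and every DNS-server responds to the average price paid by its traffic. Their \emph{FastControl} packets carry these averages over anycast itself. Whether the optimal algorithm is worth deploying then depends on the volume of control traffic. They leave open how many packets are necessary when packets are lost and feedback is delayed. The journal version \cite{sinha2} uses the same mechanism, and we know of no earlier lower bound.

The closest results come from gossip and from network coding. Among $N$ nodes that contact each other uniformly at random, one common average takes logarithmically many rounds \cite{kempe}, and sending everything to everybody takes $O(N)$ rounds \cite{haeupler}. Our task lies between the two: each node wants one number, but the numbers differ. Haeupler, Mohapatra and Su \cite[footnote~1]{hms} meet the same situation when each node must find its own rank. They expect that $O(N)$ rounds cannot be improved. On the other hand, Wang's capacity theorem \cite{wang} implies that, with feedback and very long messages, random delivery costs only a logarithmic factor more than addressed delivery. A strong lower bound must thus use the fact that messages are short.

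Our approach is to reduce every anycast protocol to a single broadcast by an all-knowing coordinator, which is the model of Cummings \emph{et al.} \cite{cummings}. The reduction borrows sparse sampling from Maurey's empirical method \cite{maurey} and a log-sum potential from exponential weighting \cite{cbl}. It is related in spirit to Blanc's result that subsampling limits the power of adaptivity \cite{blanc}.

The paper makes the following contributions.
\begin{itemize}
\item In section \ref{sec:model}, we formulate the control plane of \cite{sinha} at the level of packets. We also define \emph{regular} networks, which consist of well-mixed, reciprocally connected regions.

\item In section \ref{sec:delivery}, we state the main result. For a regular network with regions of at least $\epsilon^{-2}$ nodes, logarithmic headers and polynomial time, the packets needed per node are given by an approximate rank. The bounds agree up to polylogarithmic factors and a constant factor in the accuracy $\epsilon$. We also give the algorithm, which needs no acknowledgements.

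\item In section \ref{sec:lower}, we prove the reduction to a broadcast and deduce the lower bound. The reduction needs no regularity. It applies to any task with bounded additive losses, at any set of nodes none of which attracts a large share of another node's outgoing traffic.

\item In section \ref{sec:apps}, we determine the worst case among densely coupled networks, up to logarithms. We then apply the bounds to smooth load-management problems, and obtain a nearly linear lower bound for ranking by push gossip.
\end{itemize}

\section{System Model}\label{sec:model}

\emph{Nodes and Prices:} As in \cite{sinha}, there are $N\ge2$ nodes, each with a DNS-server and a proxy. Node $j$ admits a fraction $x_j$ of its demand $A_j$, and we write $y_j=A_jx_j$. An admitted request lands at proxy $i$ with probability $C_{ji}$, where the \emph{correlation matrix} $\bm C$ is row-stochastic. The loads are $\bm S=\bm C^T\bm y$. The load-management problem $\mathbf P_1$ is to minimize the convex cost
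\[
\sum_i\big(g_i(S_i)+h_i(x_i)\big)
\]
subject to $0\le x_i\le1$ and $S_i\le T_i$. In the dual algorithm, node $i$ holds a price $\mu_i$ and needs the number
\begin{equation}\label{eq:beta}
\beta_i=\sum_jC_{ij}\mu_j .
\end{equation}
We scale prices so that $\bm\mu\in[0,1]^N$, and call the computation of \eqref{eq:beta} \emph{price delivery}.

\emph{Control Protocols:} An $(R,b,L)$-protocol runs for $L$ time slots. Each node emits at most $R\ge1$ packets in total, possibly several in a slot, each with a $b$-bit header. A packet from $j$ lands at $i$ with probability $C_{ji}$, independently of all others. The receiver sees the header, the sender, the slot, and the packet's serial number within that slot. Nodes know $\bm C$ and their identities. They may share random bits and compute without limit. Their emissions and outputs are arbitrary functions of what they have seen.

\emph{Loss and Delay:} Each packet bound for node $i$ is lost or delayed independently, according to a law that may depend on $i$. It arrives within $\tau$ slots with probability $\eta_i\ge\eta>0$. Our algorithm knows only $\eta$ and $\tau$. Our lower bounds hold even without loss or delay.

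\emph{Regions:} The nodes are partitioned into \emph{regions}, the smallest of size $n_{\min}$. A single region is allowed. For $\Lambda\ge1$, the network is \emph{$\Lambda$-regular} if each region $U$ has a probability vector $\bm\pi=\bm\pi^U$ on the $N$ nodes such that, for every $i\in U$,
\begin{align}
\pi_i&\ge 1/(\Lambda|U|), \label{eq:r1}\\
C_{ji}&\ge \pi_j/\Lambda &&\text{for all } j, \label{eq:r2}\\
\max(C_{ji},C_{ij})&\le\Lambda\pi_j &&\text{for all } j\ne i. \label{eq:r3}
\end{align}
Thus the members of a region hear similar mixtures of senders. They also hear one another, and they hear the nodes that they load. No upper bound is placed on the self-correlations $C_{ii}$.

For example, take regions of size $n$ and a symmetric adjacency relation in which each region has at most $d$ neighbours, itself included. Let $C_{ij}\in[1/(an),a/n]$ for distinct nodes in adjacent regions, $C_{ij}=0$ for non-adjacent regions, and $C_{ii}\ge1/(an)$. This network is $ad$-regular.

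\emph{Notation:} For a set $U$ of nodes, put $\langle\bm u,\bm v\rangle_U=|U|^{-1}\sum_{i\in U}u_iv_i$, with norm $\|\cdot\|_U$. The usual Euclidean norm is $|\cdot|$. The \emph{cross-correlation matrix} $\bm C^\circ$ is $\bm C$ with its diagonal set to zero. Its submatrix with rows $U$ and columns $V$ is $\bm C^\circ_{UV}$, or $\bm C^\circ_U$ if all columns are kept. For an accuracy $\epsilon$ we write $\ell=\ln(3N/\epsilon)$. Implied constants may depend on $\Lambda$, $\eta$ and $\tau$.

\section{The Price-Delivery Problem}\label{sec:delivery}

\subsection{Motivation}
FastControl assumes $\bm C>0$. Node $i$ sends packets labelled $j$ at rate $\gamma\mu_iC_{ji}/C_{ij}$, and each node divides the number of arrivals bearing its own label by $\gamma$. Suppose that generation is Poisson and $\bm\mu=\bm1$. Each estimate then has variance $1/\gamma$, while the expected number of packets is
\[
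\gamma\sum_{i,j}C_{ji}/C_{ij}\ge\gamma N^2 .
\]
Accuracy $\epsilon$ therefore costs at least $N/\epsilon^2$ packets per node on average, whatever the matrix. We ask how much of this cost is forced by the network.

\subsection{Coding Gains: An Example}
It is tempting to regard a packet that reaches the wrong node as wasted. Suppose, however, that node $1$ wants a bit $\zeta_1$, node $2$ wants a bit $\zeta_2$, and each has received the other's bit. A packet carrying $\zeta_1\oplus\zeta_2$ now helps whichever of them receives it.

This effect can be very large. Let one sender with feedback serve $n$ receivers, each packet reaching one of them at random. Repetition takes $n^2$ packets on average to give each receiver a private symbol. By \cite[Propositions 1 and 4]{wang}, coding over long blocks takes only $n(1+\frac12+\dots+\frac1n)$. Our converse has to exclude gains of this size for short messages.

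\subsection{Mathematical formulation}
A protocol with outputs $\hat{\bm\beta}$ has \emph{error $\epsilon$ on $U$} if
\[
\E\|\hat{\bm\beta}-\bm C\bm\mu\|_U^2\le\epsilon^2\quad\text{for all }\bm\mu\in[0,1]^N .
\]
It has \emph{error $\epsilon$} if this holds on every region.

Let $\bm M$ have rows $U$ and columns $V$. Its \emph{approximate rank} $\rk(\bm M,\delta)$ is the least dimension of a subspace of $\mathbb R^U$ that comes within $\|\cdot\|_U$-distance $\delta$ of every vector $\bm M\bm\nu$ with $\bm\nu\in[-1,1]^V$. We put
\[
r(\delta)=\max_{\text{regions }U}\rk(\bm C^\circ_U,\delta).
\]

\begin{theorem}\label{thm:main}
Let the network be $\Lambda$-regular, let $0<\epsilon\le\frac12$, and suppose that $n_{\min}\ge\epsilon^{-2}$.

1) There is a protocol with error $\epsilon$, $b=O(\ell)$, $L=O(\ell)$ and
\[
R=O\big(r(\epsilon/2)\,\ell^2+\ell\big).
\]

2) Let $K=400(1+\Lambda^{3/2})$. Every $(R,b,L)$-protocol with error $\epsilon$ has
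\[
R=\Omega\bigg(\frac{r(K\epsilon)}{(b+\ln L+\ell)\,\ell^2}\bigg).
\]
\end{theorem}
\begin{IEEEproof}
Part (1) follows from Theorem \ref{thm:alg} below. For part (2), see Appendix \ref{app:main}.
\end{IEEEproof}

\paragraph*{Discussion}
Both bounds concern the given matrix, so they identify the cost of each individual network. Self-correlation, which governs the greedy heuristic in \cite{sinha}, does not enter the definition of $r$. What counts is the number of independent ways in which remote prices can affect a region.

\subsection{A Low-Rank Delivery Algorithm}
Write $r=r(\epsilon/2)$. For each region $U$, fix a subspace attaining $\rk(\bm C_U^\circ,\epsilon/2)$. Choose an orthonormal basis of it, and pad the basis with zero vectors to obtain $\bm v_1,\dots,\bm v_r$. Define vectors in $\mathbb R^r$ by
\[
\bm v(i)=(v_l(i))_{l\le r},\qquad
\bm c_j=\big(\langle\bm C^\circ_{U\{j\}},\bm v_l\rangle_U\big)_{l\le r}.
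\]
These are computed offline. The projection of $\bm C_U^\circ\bm\mu$ on the subspace has entries $\bm v(i)\cdot\bm z$, where $\bm z=\sum_j\mu_j\bm c_j$. So the members of $U$ need only agree on $\bm z$. They estimate it by importance sampling, and then average their estimates by gossip.

Both steps use a routine \textsc{Sample}$(\bm\pi',k)$, in which $\bm\pi'$ is either $\bm\pi^U$ or the uniform law on the receiver's region $U$:
\begin{itemize}
\item Every node emits a Poisson number of copies of a displayed value. The mean is $\Gamma=8\Lambda^2(k+\ell_0)/\eta$, and the number is capped at $2\Gamma$.
\item After $\tau$ slots, node $i$ accepts each timely copy from $j$ with probability $\pi'_j/(\Lambda^2C_{ji})$. This is at most $1$ by \eqref{eq:r1} and \eqref{eq:r2}.
\item Node $i$ keeps $k$ accepted copies, chosen at random. If it has too few, it substitutes zeros for the missing terms.
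\end{itemize}
We use the parameters
\begin{gather*}
k_0=\Big\lceil\frac{128\Lambda^2}{n_{\min}\epsilon^2}\Big\rceil,\qquad
s_0=\Big\lceil\log_2\frac{64N\Lambda^2}{\epsilon^2}\Big\rceil,\\
\ell_0=\ln\frac{16N(1+rs_0)}{\epsilon^2},\qquad
\Delta=\frac{\epsilon}{8N(\Lambda+s_0)} .
\end{gather*}
Displayed values are rounded to multiples of $\Delta$.

\begin{algorithm}
\small
\begin{algorithmic}[1]
\STATE \textbf{Display} $\mu_i$ and run \textsc{Sample}$(\bm\pi^U,k_0)$.
\STATE $\bm z_i\gets$ the mean of $\mu_j\bm c_j/\pi^U_j$ over the $k_0$ samples $(j,\mu_j)$.
\FOR{$s=1,\dots,s_0$}
\FOR{$l=1,\dots,r$ in parallel}
\STATE \textbf{Display} $z_{il}$ with label $l$, and run \textsc{Sample}$(\text{uniform},2)$.
\STATE $z_{il}\gets$ the mean of the two sampled values.
\ENDFOR
\ENDFOR
\STATE \textbf{Output} $C_{ii}\mu_i+\bm v(i)\cdot\bm z_i$, clipped to $[0,1]$.
\end{algorithmic}
\caption{Low-Rank Price Delivery at Node $i$ of Region $U$}
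\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
On every $\Lambda$-regular network and for $0<\epsilon\le\frac12$, Algorithm \ref{alg} has error $\epsilon$, with $b=O(\ell)$, $L=O(\ell)$ and
\[
R=O\Big(r(\epsilon/2)\,\ell^2+\ell+\frac1{n_{\min}\epsilon^2}\Big).
\]
Moreover, $r(\delta)\le\Lambda^2/\delta^2$ for all $\delta>0$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:alg}.
\end{IEEEproof}

In particular, $O(\ell^2/\epsilon^2)$ packets per node suffice on every regular network, whatever the sizes of its regions.

\section{The Lower Bound}\label{sec:lower}

\subsection{Reduction to a Single Broadcast}
In this section $\bm C$ is arbitrary, and $U$ is any set of $n$ nodes with $C_{jj}<1$ for $j\in U$. For $i\in U$, put
\[
P_{ji}=\begin{cases}C_{ji},& j\notin U,\\ C^\circ_{ji}/(1-C_{jj}),& j\in U,\end{cases}
\qquad \rho_j=\max_{i\in U}P_{ji}.
\]
We call $U$ \emph{diffuse} if $\rho_j\le1/18$ for all $j$. The number $\lambda_U=\sum_j\rho_j$ measures how well routing separates the members of $U$. It is at most $2$ for uniform gossip, however large $U$ is. For an $(R,b,L)$-protocol, define
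\begin{equation}\label{eq:B}
B=1+9\lambda_UR\,\ln(1+2^bLNR).
\end{equation}

\begin{theorem}\label{thm:broadcast}
Let $U$ be diffuse. Consider an $(R,b,L)$-protocol for any task, in which node $i$ has input $\xi_i$ and output $o_i$. There are a set $\mathcal W$ of at most $e^{4B}$ words, a public random variable $\omega$, and decoders $\dec_i(w,\xi_i,\omega)$ with the following property. For every input vector and all loss functions $\psi_i$ with values in $[0,1]$,
\begin{multline}\label{eq:broadcast}
\E\min_{w\in\mathcal W}\sum_{i\in U}\psi_i\big(\dec_i(w,\xi_i,\omega)\big)\\
\le4\,\E\sum_{i\in U}\psi_i(o_i)+11B .
\end{multline}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:broadcast}.
\end{IEEEproof}

The losses may depend on the whole input vector. The protocol can move $NRb$ header bits. When $\lambda_U=O(1)$, the coordinator imitates it with only $O(R(b+\ln(LNR)))$ bits.

The theorem follows from a statement about a stronger sender. A \emph{controller} addresses $n$ receivers during $J$ steps. At step $t$, knowing the entire past and using any coins it likes, it either idles or sends a symbol from a finite alphabet $\mathcal A$. The symbol reaches receiver $i$ with a fixed probability $p_{ti}$, and nobody with the remaining probability. Sending costs
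\[
q_t=9\max_ip_{ti},
\]
and the total cost must never exceed $Q$.

A \emph{record} is a set of pairs $(t,a)$ with distinct steps $t$ and symbols $a\in\mathcal A$. Let $Y_i$ be the record of the symbols that reach $i$. For a fixed record $w$, let $w^{(i)}$ retain each pair $(t,a)$ independently with probability $\theta_{ti}=p_{ti}/q_t$, where $0/0=0$.

\begin{lemma}\label{lem:controller}
Suppose that $q_t\le\frac12$ for all $t$. For every controller and all functions $\phi_i$ from records to $[0,1]$, there is a fixed record $w$ with $|w|\le4Q$ and
\[
\sum_i\E\phi_i(w^{(i)})\le4\sum_i\E\phi_i(Y_i)+11Q\ln(1+J|\mathcal A|).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:controller}.
\end{IEEEproof}

Informally, the proof replaces the stream of packets by a sparse sample that is offered to everybody. To absorb the sampling error, it measures each receiver's prospects by a root mean square in place of a mean. Root mean squares compose exactly from step to step, so this change costs a constant factor only once.

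\subsection{From Broadcasts to Rank}
A short broadcast yields a small net for the set of possible answers. For linear images of a cube, a small net in turn forces a small approximate rank. Comparisons of this kind are classical in convex geometry \cite{pisier}. We include a direct proof of the one that we need.

\begin{lemma}\label{lem:net}
Let $Z=\bm M[-1,1]^V$ lie in the unit ball of $\|\cdot\|_U$. Suppose that $Z$ contains a $\delta$-net of at most $e^H$ points, where $H>0$. Then $\rk(\bm M,4\delta)\le t\lceil16H\rceil$ for every integer $t\ge0$ with $2^{-t}\le\delta$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:net}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let $U$ be a diffuse set of $n$ nodes in any network. Let $V$ be any set of nodes, and put
\[
\sigma^2=\frac1n\sum_{i\in U}\sum_{j\in U\cap V}(C^\circ_{ij})^2 .
\]
If an $(R,b,L)$-protocol has error $\epsilon\in(0,1]$ on $U$, then
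\[
\rk\big(\bm C^\circ_{UV},\,400(\epsilon+\sigma)\big)=O\big(B\ln^2(3n/\epsilon)\big),
\]
with an absolute implied constant.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

The term $\sigma$ accounts for each node's knowledge of its own price. It vanishes when $U$ and $V$ are disjoint.

\section{Applications}\label{sec:apps}
In the next two subsections the network is a single region and $0<\epsilon\le\frac12$. We consider protocols with $b+\ln L=O(\ell)$, that is, with logarithmic headers and polynomial time.

\subsection{Easy and Hard Networks}
Suppose that a regular $\bm C$ agrees off the diagonal with a matrix of rank $k$ whose diagonal entries have magnitude at most $\epsilon/2$. This describes cross-traffic that follows $k$ common patterns. Then $r(\epsilon/2)\le k$, and for $N\ge\epsilon^{-2}$ each node needs only $O(k\ell^2)$ packets. High self-correlation and symmetry do not give such a saving.

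\begin{corollary}\label{cor:worst}
Fix $0<c\le\frac13$ and let $N$ be a power of two. Consider symmetric correlation matrices whose off-diagonal entries lie in $[c/N,3c/N]$, so that $C_{ii}\ge1-3c$. On each of them, error $\epsilon$ is attainable with
\[
R=O\big(\min(N,\epsilon^{-2})\,\ell^2\big).
\]
On one of them, it requires $R=\Omega(\min(N,\epsilon^{-2})/\ell^3)$. The constants depend on $c$.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:worst}.
\end{IEEEproof}

Thus even at self-correlation $0.99$, accuracy $N^{-1/2}$ can be nearly as expensive as sending every price to every node.

\subsection{The Load-Management Problem}
Let $S_i^*(\mu)$ minimize $g_i(S)-\mu S$ over $[0,T_i]$. Let $y_i^*(\beta)$ be $A_i$ times the minimizer of $h_i(x)+A_i\beta x$ over $[0,1]$. For $\kappa\ge1$, call an instance of $\mathbf P_1$ \emph{$\kappa$-smooth} if:
\begin{itemize}
\item each node knows a closed interval $I_i\subseteq[0,1]$, and $\prod_iI_i$ contains a vector of Lagrange multipliers;
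\item all difference quotients of $S_i^*$ on $I_i$ lie in $[1/\kappa,\kappa]$;
\item $y_i^*$ is single-valued and $\kappa$-Lipschitz.
\end{itemize}
The costs in \cite{sinha} qualify, with $I_i=[g_i'(0),1]$, if their parameters and demands are bounded away from $0$ and $\infty$ and the optimal marginal costs are at most $1$.

\begin{corollary}\label{cor:opt}
Let the network be a single $\Lambda$-regular region with $N\ge\epsilon^{-2}$, and fix $\kappa$.

1) On every $\kappa$-smooth instance, the projected dual algorithm finds the optimal $\bm y$ to root-mean-square error $O(\epsilon)$ with $O(\ln(1/\epsilon))$ calls to Algorithm \ref{alg}. As in \cite{sinha}, each node reads its own load exactly. If $\bm C$ is symmetric and all $A_i\le1$, no load readings are needed.

2) Every protocol that finds the optimal $\bm y$ to root-mean-square error $\epsilon$ on all $\kappa$-smooth instances, where each node knows only its own costs, has $R=\Omega(r(K\epsilon)/\ell^3)$.
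\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:opt}.
\end{IEEEproof}

Part (2) is not confined to dual methods. It also covers signalling through user requests, provided that those requests are counted as packets.

\subsection{Ranking by Gossip}
In a round of uniform gossip, each node either pushes a message to a random other node or pulls one from a random other node. We call pulls \emph{blind} if each node fixes its reply before the round and learns nothing from being pulled.

\begin{corollary}\label{cor:gossip}
Let $0\le\epsilon\le\frac18$, and let $N$ nodes hold distinct $O(\log N)$-bit values. Suppose that each node must output its own rank to within $\epsilon N$, with probability at least $0.99$. With $O(\log N)$-bit messages, push gossip needs
\[
\Omega\big(\min(N,1/\epsilon)/\log N\big)
\]
rounds. If blind pulls are also allowed, the bound holds with $\log^2N$ in place of $\log N$.
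\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:gossip}.
\end{IEEEproof}

In these models, the case $\epsilon=0$ confirms the expectation of \cite{hms} up to logarithmic factors. The case $\epsilon\ge1/N$ shows that the factor $1/\epsilon$ in \cite[Corollary 1.5]{hms} is necessary in the same sense.

\section{Conclusion}
For regular anycast networks with regions of at least $\epsilon^{-2}$ nodes, the control traffic of price delivery with short headers is governed by an approximate rank. Coding, interaction and reliable delivery can improve on Algorithm \ref{alg} only by polylogarithmic factors and a constant factor in accuracy. The results are asymptotic, with large constants, and we have not tested them on traces. They concern mean-square error and do not exclude overload at an individual proxy. Our bounds need not meet for small regions or irregular networks, and the exact cost there remains open.

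\section{Appendix}

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}
\begin{IEEEproof}
\textbf{Sampling.} Ignore the cap for a moment. By Poisson splitting, the numbers of copies that $i$ accepts from $j$ are independent Poisson variables with means $\Gamma\eta_i\pi'_j/\Lambda^2$. Given their total at $i$, the senders listed in random order are independent draws from $\bm\pi'$. Different receivers are independent.

The total at $i$ has mean at least $8(k+\ell_0)$. By the Chernoff bounds, it falls below $k$ with probability at most $e^{-\ell_0}$, and a sender exceeds its cap with probability at most $e^{-\Gamma/3}\le e^{-\ell_0}$. There are $1+rs_0$ calls. Hence, outside an event of probability
\[
2N(1+rs_0)e^{-\ell_0}=\epsilon^2/8,
\]
the algorithm agrees with an ideal one in which every call returns exact independent samples.

\textbf{Averaging.} Consider the ideal algorithm without rounding, in a region $U$ of size $n$. By Bessel's inequality and \eqref{eq:r3}, $|\bm c_j|\le\Lambda\pi_j$. After line 2, the vectors $\bm z_i$ are therefore independent, with mean $\bm z$ and $\E|\bm z_i-\bm z|^2\le\Lambda^2/k_0$.

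Let $\bar{\bm z}_s$ be their average after $s$ stages, and let $D_s=n^{-1}\sum_{i\in U}|\bm z_i-\bar{\bm z}_s|^2$. Then $\E D_0\le\Lambda^2/k_0$. Given the past, the vectors of the next stage are independent, with mean $\bar{\bm z}_s$ and total variance $D_s/2$ each. So $\bar{\bm z}_s$ is a martingale, and
\[
\E D_{s+1}\le\tfrac12\E D_s,\qquad
\E|\bar{\bm z}_{s+1}-\bar{\bm z}_s|^2=\frac{\E D_s}{2n}.
\]
It follows that
\[
\E|\bar{\bm z}_{s_0}-\bm z|^2\le\frac{2\Lambda^2}{k_0n}\le\frac{\epsilon^2}{64},
\qquad n\,\E D_{s_0}\le\frac{\epsilon^2}{64}.
\]
Before clipping, the error at $i$ is
\begin{multline*}
\big(\bm v(i)\cdot\bm z-(\bm C^\circ\bm\mu)_i\big)+\bm v(i)\cdot(\bar{\bm z}_{s_0}-\bm z)\\
+\bm v(i)\cdot(\bm z_i-\bar{\bm z}_{s_0}).
\end{multline*}
Here $|\bm v(i)|^2\le n$, since $|\bm v(i)|^2/n$ is a diagonal entry of an orthogonal projection. The three terms thus have root-mean-square $\|\cdot\|_U$-norms at most $\epsilon/2$, $\epsilon/8$ and $\epsilon/8$.

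\textbf{Rounding and cost.} Rounding moves each coordinate of $\bm z_i$ by at most $(\Lambda+s_0)\Delta$. It therefore moves each output by at most $N(\Lambda+s_0)\Delta=\epsilon/8$. Clipping cannot increase an error and bounds it by $1$. The mean-square error is at most $(7\epsilon/8)^2+\epsilon^2/8<\epsilon^2$.

Displayed values have magnitude at most $\Lambda+1$, so $b=O(\ell)$. There are $s_0+1$ stages, so $L=O(\ell)$. Finally, $R=O(k_0+\ell_0+rs_0\ell_0)$, which is the stated bound.

\textbf{The rank bound.} Columns of $\bm C_U^\circ$ with $\pi_j=0$ vanish. Divide each other column by $\sqrt{\pi_j}$, and view the result as a map from $|\cdot|$ to $\|\cdot\|_U$. By \eqref{eq:r3}, its squared Hilbert--Schmidt norm is at most $\Lambda^2$. So at most $\Lambda^2/\delta^2$ singular values exceed $\delta$. For $\bm\nu\in[-1,1]^N$, the vector $(\sqrt{\pi_j}\nu_j)_j$ has norm at most $1$. The corresponding left singular vectors therefore span a suitable subspace.
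\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:controller}}\label{app:controller}
\begin{IEEEproof}
We use the inequality
\begin{equation}\label{eq:scalar}
\tfrac12\ln\big(1+\theta(u^2-1)\big)\ge\theta(u-1),
\end{equation}
valid for $0\le\theta\le\frac19$ and $0\le u\le2$. To see it, put $z=\theta(u^2-1)\ge-\frac19$. Then $\ln(1+z)\ge z-z^2$, and
\[
z-z^2-2\theta(u-1)=\theta(u-1)^2\big(1-\theta(u+1)^2\big)\ge0 .
\]

\textbf{The potential.} Let $Y_i^t$ be the record of receiver $i$ after step $t$. For fixed records $y$ and $w$ on disjoint sets of steps, put
\[
G_i(y,w)=1-\tfrac34\,\E\phi_i(y\cup w^{(i)})\in[\tfrac14,1].
\]
For records $w$ that use only steps after $t$, define
\[
\Pi_t(w)=\prod_iG_i(Y_i^t,w)^{1/2},\qquad
\Psi_t(m)=\sum_{|w|\le m}\Pi_t(w).
\]
The sum is over such records and includes the empty one. Thus $\Psi_t(m)$ is positive, bounded and nondecreasing in $m$. Let $Q_t$ be the budget left after step $t$, and set
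\[
\Phi_t=\sum_{m\ge0}\Pr\big(\Poi(2Q_t)=m\big)\ln\Psi_t(m).
\]
We claim that $\Phi_t$ is a supermartingale.

\textbf{One step.} Condition on the past and on the controller's action at step $t$. If it idles, then $\Psi_t(m)\le\Psi_{t-1}(m)$ and $Q_t=Q_{t-1}$, so $\Phi_t\le\Phi_{t-1}$.

Suppose that it sends $a$, and write $q=q_t$. Fix a record $w$ on steps after $t$. Let $w^+=w\cup\{(t,a)\}$ and
\[
u_i=\bigg(\frac{G_i(Y_i^{t-1}\cup\{(t,a)\},w)}{G_i(Y_i^{t-1},w)}\bigg)^{1/2}\le2 .
\]
Only the factor of the actual receiver changes. Since $p_{ti}=q\theta_{ti}$,
\begin{align*}
\frac{\E\,\Pi_t(w)}{\Pi_{t-1}(w)}&=1+\sum_ip_{ti}(u_i-1)\\
&\le\exp\Big(q\sum_i\theta_{ti}(u_i-1)\Big).
\end{align*}
On the other hand, the definition of $w^{(i)}$ and \eqref{eq:scalar} give
\begin{align*}
\frac{\Pi_{t-1}(w^+)}{\Pi_{t-1}(w)}&=\prod_i\big(1+\theta_{ti}(u_i^2-1)\big)^{1/2}\\
&\ge\exp\Big(\sum_i\theta_{ti}(u_i-1)\Big).
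\end{align*}
Together these show that
\[
\E\,\Pi_t(w)\le\Pi_{t-1}(w)^{1-q}\,\Pi_{t-1}(w^+)^q .
\]
Sum over $|w|\le m$, and apply H\"older's inequality and then Jensen's inequality. As $w\mapsto w^+$ is injective, we obtain
\[
\E\ln\Psi_t(m)\le(1-q)\ln\Psi_{t-1}(m)+q\ln\Psi_{t-1}(m+1).
\]
For $q\le\frac12$ we have $q\le1-e^{-2q}$. So the sum of $\Poi(2Q_t)$ and an independent Bernoulli$(q)$ variable is stochastically dominated by $\Poi(2Q_t+2q)=\Poi(2Q_{t-1})$. Averaging over $m$ gives $\E\Phi_t\le\Phi_{t-1}$, as claimed.

\textbf{The endpoints.} After step $J$ only the empty record remains. By concavity,
\[
\Phi_J=\tfrac12\sum_i\ln\big(1-\tfrac34\phi_i(Y_i)\big)\ge-\ln2\sum_i\phi_i(Y_i).
\]
Put $\mathcal L(w)=\sum_i\E\phi_i(w^{(i)})$. Then $\ln\Pi_0(w)\le-\frac38\mathcal L(w)\le0$. There are at most $(1+J|\mathcal A|)^m$ records of size at most $m$. By Markov's inequality, $\Poi(2Q)\le4Q$ with probability at least $\frac12$. Hence
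\[
\Phi_0\le2Q\ln(1+J|\mathcal A|)-\tfrac3{16}\min_{|w|\le4Q}\mathcal L(w).
\]
The lemma follows from $\E\Phi_J\le\Phi_0$, because $\frac{16}3\ln2<4$ and $\frac{32}3<11$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:broadcast}}\label{app:broadcast}
\begin{IEEEproof}
A receiver can imitate loss and delay with its own coins, so we may assume that there are none. Index the potential packets by slot, sender and serial number, and order them by slot. This gives $J=LNR$ steps, each with a fixed sender. The alphabet is $\{0,1\}^b$.

Let $\omega_0$ contain all the coins of the protocol. For each potential packet of each $j\in U$, let it also contain an independent mark, present with probability $C_{jj}$, which says that the packet would return to $j$.

Fix the inputs and $\omega_0$. The protocol now defines a controller for the receivers $U$. It sends at step $t$ exactly when that packet is emitted and unmarked. If the sender is $j$, then $p_{ti}=P_{ji}$ and $q_t=9\rho_j\le\frac12$. The controller draws destinations outside $U$ with its own coins. Its total cost is at most $Q=9\lambda_UR$.

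By induction on slots, everything that a node $i\in U$ sees and does is determined by $\xi_i$, $\omega_0$ and $Y_i$. This includes its own returned packets. Thus $o_i=O_i(\xi_i,\omega_0,Y_i)$ for a fixed function $O_i$, which we extend arbitrarily to records that cannot occur.

Let $\mathcal W$ be the set of records of size at most $4Q$, so that $|\mathcal W|\le e^{4B}$. Let $\omega_1$ contain an independent Bernoulli$(\theta_{ti})$ coin for each $t$ and $i$. These coins determine every $w^{(i)}$. Put $\omega=(\omega_0,\omega_1)$ and
\[
\dec_i(w,\xi_i,\omega)=O_i(\xi_i,\omega_0,w^{(i)}).
\]
Apply Lemma \ref{lem:controller} with $\phi_i=\psi_i(O_i(\xi_i,\omega_0,\cdot))$. Use $\E_{\omega_1}\min_w\le\min_w\E_{\omega_1}$, and average over $\omega_0$. This gives \eqref{eq:broadcast}.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:net}}\label{app:net}
\begin{IEEEproof}
Let $d_m$ be the minimum of $\max_{\bm z\in Z}\operatorname{dist}(\bm z,\mathcal S)$ over subspaces $\mathcal S$ of dimension at most $m$. With $k=\lceil16H\rceil$, we show that
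\begin{equation}\label{eq:halve}
d_{m+k}\le\sqrt2\,\delta+d_m/2 .
\end{equation}
Since $d_0\le1$, this gives $d_{tk}\le2\sqrt2\,\delta+2^{-t}\le4\delta$, as required.

Assume that $d_{m+k}>0$, and let $\mathcal S$ attain $d_m$. Choose $\bm z^1,\dots,\bm z^k\in Z$ in turn, each at distance at least $d_{m+k}$ from the span of $\mathcal S$ and its predecessors. Their normalized residuals $\bm e_l$ are orthonormal and orthogonal to $\mathcal S$. If $\bm M_j$ denotes column $j$, then
\[
\sum_j|\langle\bm M_j,\bm e_l\rangle_U|\ge\langle\bm z^l,\bm e_l\rangle_U\ge d_{m+k}.
\]
Let $\bm\chi$ be a standard Gaussian vector in the span of the $\bm e_l$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E\max_{\bm z\in Z}\langle\bm z,\bm\chi\rangle_U
&=\sqrt{2/\pi}\sum_j\Big(\sum_l\langle\bm M_j,\bm e_l\rangle_U^2\Big)^{1/2}\\
&\ge\sqrt{k/2}\;d_{m+k}.
\end{align*}
For $\bm z\in Z$, the variance of $\langle\bm z,\bm\chi\rangle_U$ is at most $d_m^2$. The expected maximum over the net is therefore at most $d_m\sqrt{2H}$. Passing from the net to $Z$ adds at most $\delta\,\E\|\bm\chi\|_U\le\delta\sqrt k$. Comparing the two bounds proves \eqref{eq:halve}.
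\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
\textbf{Squared error.} For an input $\bm\nu\in[0,1]^N$, use the losses
\[
\psi_i(o)=\min\Big(1,\ \frac{B\,(o-(\bm C\bm\nu)_i)^2}{n\epsilon^2}\Big).
\]
The protocol's expected total loss is at most $B$, so the right side of \eqref{eq:broadcast} is at most $15B$. Say that $\omega$ \emph{serves} $\bm\nu$ if some word has total loss at most $60B$. This happens with probability at least $\frac34$.

For such a word, at most $60B$ nodes have loss $1$, and the others have total squared error at most $60n\epsilon^2$. Replace the outputs of the former by multiples of $\epsilon$ in $[0,1]$ that are within $\epsilon$ of the correct values. We call this replacement a \emph{patch}. There are at most $(3n/\epsilon)^{60B}$ patches. The patched outputs have total squared error at most $61n\epsilon^2$.

\textbf{Removing the local prices.} Let $\bm M=\bm C^\circ_{UV}$ and $\delta_0=2\sigma+23\epsilon$. Let $\mathcal P\subset[0,1]^V$ be a finite set whose images under $\bm M$ are more than $2\delta_0$ apart. Draw $\bm\mu$ uniformly from $\mathcal P$ and extend it by zeros. Split $U$ into $U_0$ and $U_1$ by independent fair coins. For $e\in\{0,1\}$, define an input by
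\[
\nu^e_j=\begin{cases}0,&j\in U_e,\\ \mu_j,&j\in U_{1-e},\\ \mu_j/2,&j\notin U.\end{cases}
\]
For $i\in U_e$, put $f_i=2(\bm C\bm\nu^e)_i$. Then
\[
f_i-(\bm M\bm\mu)_i=\sum_{j\in U\cap V,\ j\ne i}\pm\,C_{ij}\mu_j ,
\]
where, for each fixed $i$, the signs are independent and fair. Hence $\E\|\bm f-\bm M\bm\mu\|_U^2\le\sigma^2$.

By Markov's inequality and a union bound, with probability at least $\frac14$ we have $\|\bm f-\bm M\bm\mu\|_U\le2\sigma$ and $\omega$ serves both $\bm\nu^0$ and $\bm\nu^1$. Fix a split and a value of $\omega$ for which this holds for at least a quarter of $\mathcal P$. Call these vectors $\bm\mu$ \emph{good}.

\textbf{Counting.} For a good $\bm\mu$, take a word $w_e$ and a patch for each $\bm\nu^e$. For $i\in U_e$, let $\hat f_i$ be twice the patched value of $\dec_i(w_e,0,\omega)$. The vector $\hat{\bm f}$ depends only on the two words and the two patches. It satisfies
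\[
\|\hat{\bm f}-\bm f\|_U^2\le8\cdot61\epsilon^2\le(23\epsilon)^2 .
\]
So $\hat{\bm f}$ is within $\delta_0$ of $\bm M\bm\mu$, and distinct good vectors give distinct $\hat{\bm f}$. Therefore
\[
|\mathcal P|\le4e^{8B}(3n/\epsilon)^{120B}\le e^H,\quad H=130B\ln(3n/\epsilon).
\]
The image of a maximal $\mathcal P$ is a $2\delta_0$-net of $\bm M[0,1]^V$. The substitution $\bm\nu=2\bm\mu-\bm1$ turns it into a $4\delta_0$-net of $\bm M[-1,1]^V$. The latter set lies in the unit ball, because $\bm C$ is stochastic. Apply Lemma \ref{lem:net} with $\delta=4\delta_0$ and $t=\lceil\log_2(1/\epsilon)\rceil$. Since $16\delta_0\le400(\epsilon+\sigma)$, the theorem follows.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}, part (2)}\label{app:main}
\begin{IEEEproof}
Let $U$ be a region attaining $r(K\epsilon)$, and let $n=|U|$. The rank is at most $n$. So the claim is trivial if $R\ge N$ or $n<36\Lambda^4$, and we assume otherwise.

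Summing \eqref{eq:r2} over $i\in U$ gives $\pi_j\le\Lambda/n$. For $j\in U$, \eqref{eq:r1} and \eqref{eq:r2} give
\[
1-C_{jj}\ge\frac{n-1}{\Lambda^2n}\ge\frac1{2\Lambda^2}.
\]
By \eqref{eq:r3}, every $j$ then has $\rho_j\le2\Lambda^3\pi_j\le1/18$. Thus $U$ is diffuse, $\lambda_U\le2\Lambda^3$, and $B=O(R(b+\ln L+\ell))$.

Let $V$ contain all nodes. Then $\sigma^2\le\Lambda^2\sum_j\pi_j^2\le\Lambda^3/n\le\Lambda^3\epsilon^2$. Theorem \ref{thm:lower} gives $r(K\epsilon)=O(B\ell^2)$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:worst}}\label{app:worst}
\begin{IEEEproof}
These matrices are $(1/c)$-regular with uniform $\bm\pi$, so Theorem \ref{thm:alg} gives $R=O(\ell^2/\epsilon^2)$. Alternatively, let each node emit $O(N\ell)$ copies of its price, rounded to within $\epsilon/2$. Every node then receives every price with probability at least $1-\epsilon^2/2$. This proves the upper bound.

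For the lower bound, split the nodes into halves $U$ and $V$. Put $\delta=400\sqrt2\,\epsilon$. Let $k$ be the largest power of two with $k\le N/2$ and $k<c^2/(8\delta^2)$. If there is no such $k\ge2$, or if $N<128$, the claim is trivial. Otherwise $k=\Omega(\min(N,\epsilon^{-2}))$.

Divide each half into $k$ equal classes, and let $a(i)$ be the class of $i$. Let $\bm H$ be a $k\times k$ Hadamard matrix. For $i\in U$ and $j\in V$, set
\[
C_{ij}=C_{ji}=\frac cN\big(2+H_{a(i)a(j)}\big).
\]
Let the other off-diagonal entries be $2c/N$, and let the diagonal complete the row sums. Then $1-C_{jj}\ge c/2$ and $\rho_j\le6/N$. So $U$ is diffuse, $\lambda_U\le6$ and $\sigma=0$.

The $k$ vectors $\bm u_l=(H_{a(i)l})_{i\in U}$ are orthonormal. Let $\nu_j=\zeta_{a(j)}$ for independent fair signs $\zeta_l$. Up to a multiple of $\bm1$,
\[
\bm C^\circ_{UV}\bm\nu=\frac c{2k}\sum_l\zeta_l\bm u_l .
\]
If $\dim\mathcal S<k/2$, then $\mathcal S+\mathbb R\bm1$ has dimension at most $k/2$. The mean squared distance of this vector from $\mathcal S+\mathbb R\bm1$ is then at least $c^2/(8k)>\delta^2$. Hence $\rk(\bm C^\circ_{UV},\delta)\ge k/2$.

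A protocol with error $\epsilon$ has error $\sqrt2\,\epsilon$ on $U$. We may assume $R\le N$, and Theorem \ref{thm:lower} gives $k=O(R\ell^3)$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:opt}}\label{app:opt}
\begin{IEEEproof}
\textbf{part-(1).} On the box $I=\prod_iI_i$, the dual function has gradient
\[
\bm F(\bm\mu)=\bm C^T\bm y^*(\bm C\bm\mu)-\bm S^*(\bm\mu)
\]
in every coordinate whose interval is not a single point. The dual iteration is $\bm\mu\mapsto\operatorname{proj}_I(\bm\mu+\alpha\bm F(\bm\mu))$. A multiplier vector $\bm\mu^*\in I$ is a fixed point, and the optimal admitted rates are $\bm y^*(\bm C\bm\mu^*)$.

Each $y_i^*$ is nonincreasing, so $-\bm F$ is $(1/\kappa)$-strongly monotone on $I$. By \eqref{eq:r3}, the column sums of $\bm C$ are at most $1+\Lambda$. Hence $\|\bm C\|_2^2\le1+\Lambda$, and $\bm F$ is Lipschitz with constant $\kappa'=\kappa(2+\Lambda)$. For $\alpha=1/(\kappa\kappa'^2)$, the iteration contracts by the factor $\vartheta=(1-(\kappa\kappa')^{-2})^{1/2}<1$.

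Now let each node admit $y_i^*(\hat\beta_i)$, where $\hat{\bm\beta}$ comes from a fresh call to Algorithm \ref{alg}, and use the resulting load in the update. The root-mean-square distance $e_t$ of the prices from $\bm\mu^*$ satisfies $e_0\le1$ and
\[
e_{t+1}\le\vartheta e_t+\alpha\kappa\sqrt{1+\Lambda}\;\epsilon .
\]
After $O(\ln(1/\epsilon))$ iterations, $e_t=O(\epsilon)$. The admitted rates then have error at most $\kappa(\sqrt{1+\Lambda}\,e_t+\epsilon)=O(\epsilon)$.

If $\bm C$ is symmetric and all $A_i\le1$, the loads are $\bm C\bm y$ with $\bm y\in[0,1]^N$. A second call estimates them, and adds only $\alpha\epsilon$ to the recursion.

\textbf{part-(2).} Take $A_i=1$, $T_i=N+1$, $g_i(S)=\mu_iS$ and $h_i(x)=(1-x)^2/2$. This instance is $1$-smooth with $I_i=\{\mu_i\}$. Its cost is $\sum_i(\beta_ix_i+(1-x_i)^2/2)$, so its optimum is $\bm y=\bm1-\bm\beta$. A solver therefore delivers prices with the same error, and Theorem \ref{thm:main} applies.
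\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:gossip}}\label{app:gossip}
\begin{IEEEproof}
We may assume that $N$ is large and that there are at most $N$ rounds. Push gossip is the network with $C_{ij}=1/(N-1)$ for $i\ne j$. In it, every set $U$ is diffuse and has $\lambda_U\le2$.

To simulate a round of blind pulls, let each node push a Poisson number of copies of its reply, with mean $\Theta(\log N)$ and a cap of twice the mean. Each puller keeps one received copy at random. As in Appendix \ref{app:alg}, the whole simulation is exact with probability at least $0.99$. It thus suffices to prove $B=\Omega(\min(N,1/\epsilon))$ for protocols in which each node fails with probability at most $0.02$.

Put $m=\lfloor2\epsilon N\rfloor+1$ and $k=\lfloor N/(2m)\rfloor=\Omega(\min(N,1/\epsilon))$. Take disjoint groups $U_1,V_1,\dots,U_k,V_k$ of $m$ nodes each. Give the pairs $(U_l,V_l)$ successive ranges of values, and give any remaining nodes the largest values. The values in $U_l$ are fixed. Those in $V_l$ lie all below or all above them, according to a fair bit $\zeta_l$. This bit shifts every rank in $U_l$ by $m>2\epsilon N$. Hence a valid output at any node of $U_l$ determines $\zeta_l$.

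Suppose that $B\le k/1100$. Apply Theorem \ref{thm:broadcast} to $U=\bigcup_lU_l$, with loss $1$ for an invalid output and $0$ otherwise. Under the best word, the expected fraction of invalid outputs is at most $0.08+0.01$. Majority votes within the groups then recover $\bm\zeta$ with at most $0.18k$ errors on average.

Fix $\omega$ so that this remains true. The inputs in $U$ are fixed, so each word yields one vector of $k$ bits. By Markov's inequality, at least half of all $\bm\zeta$ lie within Hamming distance $0.36k$ of one of at most $e^{4B}$ vectors. By Hoeffding's inequality, each such ball contains at most a fraction $e^{-0.039k}$ of all $\bm\zeta$. Hence $4B\ge0.039k-\ln2$, which contradicts $1\le B\le k/1100$.
\end{IEEEproof}

\end{document}
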